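# A Short Proof of the Infinitely Imbalanced Limit of Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Owen (2007) showed that when one class in a logistic regression grows without bound and the other stays fixed, the fitted slope tilts the common class onto the mean of the rare class. We give a shorter proof. After a shift of the intercept, one elementary inequality confines all of the fitted parameters to a fixed compact set, and Fatou's lemma identifies their limit points. The argument uses no derivative of the likelihood and no convergence theorem for convex functions. It also gives the limits of the slope and the shifted intercept with no assumption on tails.

**Keywords:** classification, exponential tilting, heavy tails, rare events, unbalanced data

## 1. Introduction

Data on fraud, loan defaults or rare diseases typically contain a few cases with $y=1$ and very many with $y=0$. Owen (2007) modelled this by fixing $n$ rare cases, with average predictor $\bar x$, and letting the number $N$ of common cases tend to infinity. The predictors of the common cases are represented by a distribution $F_0$. His Theorem 8 states that, under an overlap condition and a tail condition, the fitted slope $\hat\beta$ satisfies

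$$\lim_{N\to\infty}\frac{\int e^{x'\hat\beta}\,x\,dF_0(x)}{\int e^{x'\hat\beta}\,dF_0(x)}=\bar x. \tag{1}$$

The difficulty in proving (1) is to keep the estimates from escaping to infinity. Owen does so in stages, treating existence, then the intercept, then the slope. Here a single inequality (Lemma 2) does all three jobs, and (1) follows in a few lines under the original hypotheses (Theorem 3).

The tail condition enters only at the last step. Under overlap alone, Corollary 4 shows that the function $M(\beta)=\int e^{(x-\bar x)'\beta}\,dF_0(x)\in(0,\infty]$ has a unique minimizer $\beta_*$, and that

$$\hat\beta\to\beta_*\qquad\text{and}\qquad Ne^{\hat\alpha}\to n/M(\beta_*), \tag{2}$$

where $\hat\alpha$ is the intercept when the predictors are centered at $\bar x$.

Section 2 illustrates (2). Section 3 gives the notation and assumptions, and Section 4 gives the proofs. Section 5 compares the argument with earlier ones and records two by-products.

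We end the introduction with the related literature and what we take from it. The centering, the overlap condition and the function $M$ are due to Owen (2007). So is the idea of bounding the logistic loss below by a positive part and comparing with a fit of slope zero. Warton and Shepherd (2010) identified the limiting likelihood as that of a Poisson process, and Sei (2013) extended the convergence of models to other link functions. The shortest earlier argument we know of is that of Fithian and Hastie (2013). They give growing weight to a finite set of common cases and use locally uniform convergence of concave log likelihoods. Glasserman and Li (2021) prove an almost sure version of Owen's result for sampled data and a wide class of losses. Combining compactness with a lower limit inequality, as we do, is the standard pattern of epi-convergence (Rockafellar and Wets, 1998, Chapter 7). None of these results is assumed below.

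## 2. Examples

Take $d=1$ and a single rare case at $\bar x$.

If $F_0=N(0,1)$ and $\bar x=1$, then $M(\beta)=e^{\beta^2/2-\beta}$ and $\beta_*=1$. By (2), the uncentered intercept $\hat\alpha-\hat\beta$ satisfies $Ne^{\hat\alpha-\hat\beta}\to e^{-1/2}\doteq0.6065$. Using $100{,}000$ normal quantiles in place of $F_0$, Owen's Table 1 reports $1.0003$ for the slope and $0.6064$ for this quantity.

If $F_0$ is the standard exponential distribution and $\bar x>0$, then $M(\beta)=e^{-\beta\bar x}/(1-\beta)$ for $\beta<1$, and $M(\beta)=\infty$ otherwise. Owen's tail condition fails. Even so, (2) gives $\hat\beta\to1-1/\bar x$, and the tilted mean $1/(1-\hat\beta)$ tends to $\bar x$.

If $F_0$ is Cauchy, then $M$ is finite only at $0$. There is no tilted mean, but (2) gives $\hat\beta\to0$ and $Ne^{\hat\alpha}\to1$, in agreement with Owen's Table 2.

## 3. Notation

The rare cases are $x_1,\dots,x_n\in\mathbb R^d$, where $n\ge1$, and their mean is $\bar x$. Put $z_i=x_i-\bar x$, and put $Z=X-\bar x$ for $X\sim F_0$, so that $M(\beta)=E\,e^{Z'\beta}$. We write $u_+=\max(u,0)$. The estimate $(\hat\alpha,\hat\beta)$ maximizes Owen's centered log likelihood

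$$\ell(\alpha,\beta)=n\alpha-\sum_{i=1}^n\log(1+e^{\alpha+z_i'\beta})-N\,E\log(1+e^{\alpha+Z'\beta}). \tag{3}$$

Expectations of nonnegative quantities are allowed to be infinite.

### 3.1 Overlap and Tail Conditions

Both conditions are exactly those of Owen (2007).

**Definition 1** *We say that $F_0$ surrounds $\bar x$ if there are $\varepsilon>0$ and $\delta>0$ such that $\Pr(Z'\omega>\varepsilon)>\delta$ for every unit vector $\omega$.*

In that case

$$\Pr(Z'\beta\ge\varepsilon\|\beta\|)\ge\delta\quad\text{for all }\beta\in\mathbb R^d, \tag{4}$$

including $\beta=0$. The tail condition is

$$\int e^{x'\beta}(1+\|x\|)\,dF_0(x)<\infty\quad\text{for all }\beta\in\mathbb R^d. \tag{5}$$

Its only role in the proof is to make $M$ smooth. For $r>0$ we have $e^{r\|Z\|}\le\sum_{\sigma\in\{-1,1\}^d}e^{rZ'\sigma}$, which is integrable under (5). When $\|\beta\|\le r$, both $e^{Z'\beta}$ and $\|Z\|e^{Z'\beta}$ are at most $e^{(r+1)\|Z\|}$. By dominated convergence, $M$ is then continuously differentiable, with

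$$\frac{\nabla M(\beta)}{M(\beta)}=\frac{\int e^{x'\beta}\,x\,dF_0(x)}{\int e^{x'\beta}\,dF_0(x)}-\bar x. \tag{6}$$

### 3.2 Shifting the Intercept

Let

$$m=2n/\delta,\qquad q=m/N,\qquad \alpha=a+\log q,$$

and take $N\ge m$, so that $0<q\le1$. Maximizing $\ell$ is the same as minimizing $n\log q-\ell$, which equals

$$L_N(a,\beta)=-na+\sum_{i=1}^n\log(1+qe^{a+z_i'\beta})+N\,E\log(1+qe^{a+Z'\beta}). \tag{7}$$

We bound the logarithms by

$$q\,u_+\le\log(1+qe^u)\le qe^u,\qquad u\in\mathbb R. \tag{8}$$

The right inequality is $\log(1+y)\le y$. For the left one, the middle term is positive, and it is at least $\log(1-q+qe^u)\ge qu$ by concavity of the logarithm. The right inequality gives

$$L_N(a,\beta)\le L(a,\beta)+q\sum_{i=1}^ne^{a+z_i'\beta},\qquad\text{where}\quad L(a,\beta)=me^aM(\beta)-na. \tag{9}$$

## 4. Main Results

The value of $m$ was chosen so that the identity $2t_+=|t|+t$ cancels the term $-na$ in (7).

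**Lemma 2** *Suppose that $F_0$ surrounds $\bar x$ and $N\ge m$. Then $L_N$ attains its minimum, and every minimizer $(\hat a,\hat\beta)$ satisfies $\max(|\hat a|,\varepsilon\|\hat\beta\|)\le1+2/\delta$.*

**Proof:** Drop the nonnegative sum from (7), and apply (8) and then (4):

$$\begin{aligned}
L_N(a,\beta)&\ge-na+m\,E(a+Z'\beta)_+\\
&\ge-na+2n\,(a+\varepsilon\|\beta\|)_+\\
&=n\bigl|a+\varepsilon\|\beta\|\bigr|+n\varepsilon\|\beta\|\;\ge\;n\max(|a|,\varepsilon\|\beta\|).
\end{aligned} \tag{10}$$

By (9), $L_N(0,0)\le m+n=n(1+2/\delta)$. So every point outside the stated compact set is worse than the origin. The minimum over that set is attained because $L_N$ is lower semicontinuous, by Fatou's lemma. $\square$

**Theorem 3** *Suppose that $F_0$ surrounds $\bar x$, and let $(\hat\alpha,\hat\beta)$ maximize (3). Then every limit point of $\hat\beta$ as $N\to\infty$ minimizes $M$. If (5) also holds, then so does (1).*

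**Proof:** By Lemma 2, every sequence $N\to\infty$ has a subsequence along which $(\hat a,\hat\beta)$ converges, say to $(a_*,\beta_*)$. We work along such a subsequence. Because $Nq=m$ and $q\to0$,

$$N\log(1+qe^{\hat a+z'\hat\beta})\to me^{a_*+z'\beta_*}\quad\text{for each }z\in\mathbb R^d.$$

Hence, for every $(a,\beta)$,

$$L(a_*,\beta_*)\le\liminf L_N(\hat a,\hat\beta)\le\liminf L_N(a,\beta)\le L(a,\beta). \tag{11}$$

The first step drops the sum in (7) and uses Fatou's lemma, the second is optimality, and the third is (9). Taking $a=a_*$ shows that $\beta_*$ minimizes $M$.

Under (5) it follows that $\nabla M(\beta_*)=0$, and so $\nabla M(\hat\beta)/M(\hat\beta)\to0$ along the subsequence. Every sequence has such a subsequence, so the full limit is $0$. By (6), this is (1). $\square$

This completes the proof of Owen's theorem. It applies to any choice of maximizers and involves only large $N$. The next result adds uniqueness, covers small $N$, and identifies the limits.

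**Corollary 4** *Suppose only that $F_0$ surrounds $\bar x$. Then $\ell$ has exactly one maximizer for each $N>0$, $M$ has exactly one minimizer $\beta_*$, and (2) holds.*

**Proof:** Since $\log(1+e^u)\ge u_+$ and $\sum_iz_i=0$, the sum in (3) is at least $n\alpha_+$. With (4) this gives

$$-\ell(\alpha,\beta)\ge n(-\alpha)_++N\delta\,(\alpha+\varepsilon\|\beta\|)_+ .$$

The right side tends to infinity with $|\alpha|+\|\beta\|$, so a maximizer exists as in Lemma 2.

For $\beta\ne0$, the variable $Z'\beta$ takes each sign with positive probability. Distinct pairs $(\alpha,\beta)$ therefore give variables $\alpha+Z'\beta$ that differ with positive probability. As $\log(1+e^u)$ and $e^u$ are strictly convex, so are $-\ell$ and $M$ on the convex sets where they are finite. Both are finite at the origin, so each has at most one minimizer.

By (11), any limit point $(a_*,\beta_*)$ of the bounded family $(\hat a,\hat\beta)$ minimizes $L$. Then $\beta_*$ is the minimizer of $M$, with $0<M(\beta_*)\le M(0)=1$, and minimizing over $a$ gives $me^{a_*}=n/M(\beta_*)$. There is thus only one limit point. Since $Ne^{\hat\alpha}=me^{\hat a}$, we obtain (2). $\square$

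## 5. Discussion

Section 5.1 explains where the saving comes from. Sections 5.2 and 5.3 give further consequences of (10), which the proof above does not need.

### 5.1 Comparison With Earlier Proofs

Owen's proof rests on four lemmas. After a scalar inequality, he obtains existence from a case analysis of derivatives along rays. He then bounds the intercept from above using the sign of $\partial\ell/\partial\alpha$, and uses that bound to control the slope. Finally he passes to the limit in the score equations. His scalar inequality holds the intercept fixed, which is why the intercept must be controlled first. Inequality (8) applies to the whole shifted linear predictor, so the single display (10) gives existence, a two-sided bound on the intercept and a bound on the slope.

The concavity argument of Fithian and Hastie (2013) can also be carried over to a general $F_0$. Doing so takes four steps:

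1. Deduce from overlap that $L$ has a minimizer.
2. Show that this minimizer is unique.
3. Show that $L_N$ converges to $L$.
4. Transfer the convergence to the minimizers by a localization lemma for convex functions, as in Hjort and Pollard (1993).

Step 1 already calls for a half-space estimate like (10). Lemma 2 makes that estimate before taking the limit, at the extra cost of the left half of (8). Steps 2 and 4 are then unnecessary for (1), and step 3 is replaced by the one line (11). In particular, the proof of Theorem 3 never uses convexity of $L_N$ or $L$.

### 5.2 Explicit Bounds

In Lemma 2 we may compare with $(a,\beta)=(\log(\delta/2),0)$ instead of the origin. There (9) gives $L_N\le2n+n\log(2/\delta)$, and so

$$\|\hat\beta\|\le\frac{2+\log(2/\delta)}{\varepsilon}\qquad\text{for all }N\ge2n/\delta.$$

In terms of the same constants, Owen's bound is $2/(\varepsilon\delta)$ for sufficiently large $N$.

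Under (5), Lemma 2 can also be combined with Owen's last step to give a rate. Divide the equation $\partial\ell/\partial\beta=0$ by $Ne^{\hat\alpha}$ and use $0\le1-(1+y)^{-1}\le y$ for $y\ge0$. This yields

$$\|\nabla M(\hat\beta)\|\le e^{\hat\alpha}\,E\bigl(\|Z\|e^{2Z'\hat\beta}\bigr)+\frac1N\sum_{i=1}^n\|z_i\|e^{z_i'\hat\beta}.$$

The right side is $O(1/N)$ by Lemma 2 and the domination in Section 3.1. Since $M(\hat\beta)\ge\delta$ by (4), the error in (1) is $O(1/N)$.

### 5.3 Sampled Common Cases

Ordinary logistic regression uses the empirical distribution of the $N$ common cases in place of $F_0$. The same proof covers this.

**Proposition 5** *Suppose that $F_0$ surrounds $\bar x$, that distributions $G_N$ converge weakly to $F_0$, and that*

$$\limsup_{N\to\infty}\int e^{(x-\bar x)'\beta_*}\,dG_N(x)\le M(\beta_*). \tag{12}$$

*Replace $F_0$ by $G_N$ in (3). Then there is a unique maximizer for all large $N$, and it satisfies (2).*

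**Proof:** Skorokhod's theorem (Billingsley, 1999, Theorem 6.7) says that weakly convergent distributions on $\mathbb R^d$ are the laws of almost surely convergent random vectors. So we may take $Z_N\to Z$ almost surely, with $Z_N+\bar x\sim G_N$.

For large $N$, $G_N$ surrounds $\bar x$ with the same $\varepsilon$ and $\delta$ as $F_0$. Otherwise, along a subsequence, there would be unit vectors $\omega_N\to\omega$ with $\Pr(Z_N'\omega_N>\varepsilon)\le\delta$. Fatou's lemma would then give $\Pr(Z'\omega>\varepsilon)\le\delta$, a contradiction. Thus Lemma 2 applies to $G_N$, as do the existence and uniqueness in Corollary 4.

Now repeat (11) with $Z_N$ in place of $Z$ in $L_N$, keeping $L$ unchanged. The first two steps hold as before for any limit point. By (12), the third holds when $(a,\beta)$ is the unique minimizer of $L$. Every limit point therefore equals that minimizer. $\square$

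Let $G_N$ be the empirical distribution of the first $N$ terms of an independent sequence from $F_0$. Weak convergence holds almost surely, and so does (12), by the strong law of large numbers and $M(\beta_*)\le1$. Hence (2) holds almost surely under overlap alone. Glasserman and Li (2021) treat many more losses, but they assume an exponential moment and that $F_0$ surrounds every $x_i$. For logistic regression, neither assumption is needed for the slope to converge.
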